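# Dynamic boundary conditions to all orders for threshold systems driven by colored noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-dimensional system with threshold and reset. Its drift is smooth and may depend on time. It is driven by Gaussian noise of smoothly modulated intensity, passed through a stable all-pole filter with short time constant $k^2$. This covers exponential, alpha and bi-exponential synapses. On every bounded time window we prove that the law of the entire spike train has an asymptotic expansion to all orders in $k$, in total variation. Its terms follow from one-dimensional white-noise problems with dynamic boundary conditions. Through second order they combine into an ordinary white-noise neuron, with error $O(k^3)$. For Ornstein–Uhlenbeck noise of constant intensity and time-independent drift this is optimal: no process with independent intervals achieves error $o(k^3)$.

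## I. Introduction

Schuecker, Diesmann and Helias [1,2] consider a threshold system driven by Ornstein–Uhlenbeck noise with short correlation time $k^2$. To first order in $k$, their formal calculation replaces it by a white-noise system with time-dependent boundary conditions, or equivalently with displaced threshold and reset. They suggest that the first description might be continued to higher orders. Here we continue it to every order, with error bounds, and determine how far the second description can follow.

We assume a smooth drift with bounded derivatives, a smooth positive noise intensity and a stable all-pole filter. On a bounded time window we prove three results.

1. The law of the whole spike train has an expansion to all orders in total variation, governed by dynamic boundary conditions (Theorem 1).
2. Up to $O(k^3)$, it is the law of a white-noise neuron with corrected drift, displaced boundaries and a fixed offset of the spike times (Theorem 2).
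3. For Ornstein–Uhlenbeck noise with time-independent drift and intensity, every process with independent intervals is at distance at least $ck^3$ (Theorem 3).

The first-order theory rests on formal half-range expansions [3–6], which were taken further for mean exit times in [4]. Later work includes an integral equation for the stationary rate [7] and level-crossing approximations [8]. For time discretization, the analogous boundary shift is due to Siegmund [9] and was proved for general diffusions by Gobet and Menozzi [10]. In that setting Mannella [11] recently found that the overshoot variance survives as a delay of the mean exit time. The same cancellation occurs in Theorem 2.

We use interior and boundary-layer correctors in the manner of [12]. At higher orders the drift differentiates the layer solution, which is singular at grazing velocities. Singularities of this kind can invalidate kinetic expansions [13]. We remove the drift from the layer by an exact change of measure, so that no such derivative is needed. A separate argument, which inserts short stretches of time into an interval, gives total variation.

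## II. Effective diffusion

### A. The model and a heuristic argument

In dimensionless time $s$ the system is
$$
\partial_s y=f(y,s)+\eta,\qquad a(k^2\partial_s)\,\eta=\sigma(s)\,\xi,\qquad y(0)=y_0<\theta, \tag{1}
$$
where $\xi=dB/ds$ is unit white noise. When $y$ reaches $\theta$, a spike is recorded and $y$ is reset to $R<\theta$. The noise has been running since $s=-\infty$ and is not reset. Throughout we assume:

- $a(p)=1+a_1p+\dots+a_dp^d$ is real, of degree $d\ge1$, with all roots in $\operatorname{Re}p<0$.
- $f$ is smooth, and all its derivatives of order at least one are bounded.
- $\sigma$ is smooth, bounded with all derivatives, and bounded below by a positive constant.

The case of [1] is $a(p)=1+p$. There $x=y+k^2\partial_sy$ obeys $\partial_sx=f(x,s)+\sigma\xi+O(k^2)$, so $x$ is almost a white-noise neuron. The spike, however, is triggered by $y$, and by then $x$ has overshot by a random amount of order $k$. The mean of this overshoot displaces both boundaries, and its variance acts like additional diffusion time. It also has covariance of order $k^3$ with the preceding interval, and passes this memory on to the next one. The following sections prove this picture.

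Fix $S>0$. The *spike train* is the sequence of spike times $T_1<T_2<\dots$ up to $S$, and $\#$ is their number. For an arbitrary fixed $p\ge0$ we use the norm
$$
\|P\|=\sup\{|P(\Phi)|:\ \Phi\text{ measurable},\ |\Phi|\le(1+\#)^p\}.
$$
This is total variation for $p=0$. Larger $p$ also controls rates and correlation functions.

We put $\ell=\log(1/k)$ and write $O(k^\infty)$ for a bound by every power of $k$. Constants never depend on $k$. For a formal series in $k$, $[\,\cdot\,]_N$ is the sum of its terms of order below $N$.

We use two standard facts about the white-noise operator
$$
\mathcal L_0=\partial_s+f\partial_x+\tfrac12\sigma^2\partial_x^2,\qquad x\le\theta .
$$
They follow from the Feynman–Kac formula and local Schauder estimates [14]. Call a smooth function *tame* if all its derivatives grow at most polynomially in $x$.

**(W1)** Let $F$ be tame and $\varphi$ smooth, both vanishing for $s\ge S$. Then $\mathcal L_0u=F$, $u(\theta,s)=\varphi(s)$ has a unique tame solution vanishing for $s\ge S$. On bounded time intervals, each derivative of $u$ is controlled by finitely many derivatives of the data.

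**(W2)** The first-passage density from an interior point, extended by zero to earlier times, is jointly smooth in the starting point, the two times, and any parameter on which the coefficients and a moving threshold depend smoothly.

### B. Effective diffusion to all orders

We use derivatives of $y$ as coordinates, as is customary for $d=1$ [15]. With $D=k^2\partial_s$ and $j=1,\dots,d$, set
$$
w_j=kD^{j-1}\eta,\qquad z_j=k^{-1}D^jy,\qquad \zeta(z)=\sum_{j=1}^d a_jz_j,\qquad x=a(D)y=y+k\zeta(z).
$$
The noise state $w$ is unchanged by a reset, and
$$
z_j=w_j+kD^{j-1}f(y,s),\qquad\text{so}\qquad z_1=w_1+kf,\quad z_j=w_j+O(k^2)\ \ (j\ge2). \tag{2}
$$
At fixed $(y,s)$ this relation is triangular. It and its inverse are polynomial, also in $k$.

Applying $a(D)$ to (1) gives, between spikes,
$$
dx=g\,ds+\sigma\,dB,\qquad dz=-k^{-2}Az\,ds+k^{-1}e\,dx,\qquad g=a(D)f(y,s). \tag{3}
$$
Here $-A$ is the companion matrix of $a$ and $e=(0,\dots,0,1/a_d)$. The chain rule, with $Dy=kz_1$, $Dz_j=z_{j+1}$ and $Ds=k^2$, makes $g$ a function of $(x,z,s,k)$. Its Taylor coefficients in $k$ are polynomials in $z$, and its remainders are polynomially bounded. The first terms are
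$$
g=f(x,s)+k^2\big(a_1f_s+\tfrac12f_{xx}\,Q(z)\big)+O(k^3), \tag{4}
$$
$$
Q=\sum_ja_j\sum_{0<i<j}\tbinom ji z_iz_{j-i}-\zeta^2 .
$$

We need a crude a priori bound. The process $w$ is Gaussian with bounded variance and time scale $k^2$, and $\eta\,ds=\sigma\,dB-k\,d\zeta(w)$. Apply Gronwall's inequality from the last time at which $y\ge\min(y_0,R)$, and use Gaussian tail bounds. If initially $y\in\{y_0,R\}$ and $|w|\le\ell$, then for a suitable $K$ the state stays in
$$
\mathcal G=\{|y|+|z|\le K\ell\}
$$
up to time $S$, with probability $1-O(k^\infty)$. In (1) itself, $|w|\le\ell$ on $[0,S]$ with probability $1-O(k^\infty)$. Moreover $(\theta-R)(\#-1)\le C+\int_0^S|\eta|\,ds$. All moments of $k\#$ and of $\sup(|y|+|z|)$ are therefore $O(\ell^C)$. The exceptional events thus contribute $O(k^\infty)$ to every polynomially bounded quantity below.

With $\partial_e=e\cdot\nabla_z$, the space-time generator of (3) is
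$$
\mathcal A=k^{-2}L+k^{-1}(\sigma^2\partial_x+g)\partial_e+\partial_s+g\partial_x+\tfrac12\sigma^2\partial_x^2,
\qquad L=\tfrac12\sigma^2\partial_e^2-Az\cdot\nabla_z .
$$
The pair $(A,e)$ is controllable, so $L$ has a nondegenerate invariant Gaussian law $\pi_s$. It is invertible on polynomials of bounded degree and zero mean.

We construct formal series $\mathcal P=1+\sum_{j\ge1}k^j\mathcal P_j$ and $\mathcal L=\mathcal L_0+\sum_{j\ge1}k^j\mathcal L_j$ such that
$$
\mathcal A\mathcal P=\mathcal P\mathcal L. \tag{5}
$$
For $j\ge1$, both $\mathcal P_j$ and $\mathcal L_j$ are differential operators in $x$. The coefficients of $\mathcal P_j$ are polynomials in $z$ of zero mean, and those of $\mathcal L_j$ are independent of $z$.

Start with $\mathcal P_1=\mathcal P_2=0$. At order $k^j$, $j\ge1$, equation (5) prescribes $L\mathcal P_{j+2}-\mathcal L_j$ in terms of earlier operators. Its mean determines $\mathcal L_j$, and inverting $L$ determines $\mathcal P_{j+2}$. By induction these operators annihilate constants. From (4),
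$$
\mathcal P=1+O(k^4),\qquad 
\mathcal L=\mathcal L_0+k^2\big(a_1f_s-\tfrac12\rho\,\sigma^2f_{xx}\big)\partial_x+O(k^3), \tag{6}
$$
where $-\rho$ is the mean of $Q$ for $\sigma=1$.

To evaluate $\rho$, let $Y=a(\partial_t)^{-1}B$ with $B_0=0$, and let $c_0$ be the stationary variance of $\zeta=B-Y$. Then $Q=a(\partial_t)(Y^2)-B^2$. The filter has mean delay $a_1$, so $EY_t^2=t-2a_1+c_0$ up to exponentially decaying terms. Together with Parseval's identity this gives
$$
\rho=a_1-c_0=\frac1{2\pi}\int_{\mathbb R}\frac{1-|a(i\omega)|^{-2}}{\omega^2}\,d\omega . \tag{7}
$$

### C. Effective boundary conditions

#### 1. The half-range problem

Near threshold the reference dynamics, in fast time $t=s/k^2$, is
$$
dr=dB,\qquad dz=-Az\,dt+e\,dB,\qquad Y=r-\zeta(z)<0. \tag{8}
$$
Let $T$ be the first time at which $Y=0$. Call a measurable function $F(r,z)$ *decaying* if it is polynomially bounded and, for every $K$, is $O(|r|^{-\infty})$ as $r\to-\infty$ uniformly on $|z|\le K|r|^{1/2}$. Multiplication by a polynomial preserves this class.

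**Lemma 1.** *For a polynomial $G$ and a decaying $F$, there is a constant $\Lambda(G,F)$ such that*
$$
H(r,z):=E_{r,z}\Big[G(z_T)+\int_0^TF(r_t,z_t)\,dt\Big]=\Lambda(G,F)+\Theta(r,z)
$$
*with $\Theta$ decaying.*

*Proof. Growth.* Let $Z=1+\sup_{t\le T}|z_t|$. On $\{T>t\}$ the Brownian motion $r$ stays below $C\sup_{[0,t]}|z|$ during $[0,t]$. Hence $P(T>t)\le C(1+|r|+|z|)t^{-1/4}$. Each $L^q$ norm of $\sup_{[0,t]}|z|$ is at most $C_q(|z|+\log(2+t))$. Summing over dyadic ranges of $T$ gives
$$
\|Z\|_q\le C_q\big(|z|+\log(2+|r|)\big).
$$

Put $J=\int_0^T(1+|r_t|)^{-4}dt$. Choose $b$ with $b''=2(1+|r|)^{-4}$ and $b(-\infty)=b'(-\infty)=0$. Then $0\le b\le C(1+r_+)$ and $b'^2\le C(1+r_+)^4b''$, while $r_t\le CZ$ before $T$. Itô's formula, applied first up to a finite time, yields
$$
EJ^2\le CEZ^2+CE[Z^4J],\qquad\text{so}\qquad \|J\|_2\le C\|Z^4\|_2 .
$$
A decaying function satisfies $|F|\le C(1+|z|)^C(1+|r|)^{-4}$. The variable defining $H$ is therefore bounded in $L^{3/2}$ by a constant times a power of $|z|+\log(2+|r|)$.

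*Loss of memory.* Extend $H$ by zero to $Y\ge0$. Let $|z|\le K|r|^{1/2}$ and $|r|/2\le t\le2|r|$. Except with probability $O(|r|^{-\infty})$, the first coordinate stays within $|r|/2$ of its start up to time $t$, and the second stays $O(|r|^{1/2})$. On this event there is no exit and $F$ is negligible. Thus $H(r,z)=EH(r_t,z_t)+O(|r|^{-\infty})$ for the unstopped process.

The vector $(r_t-r,z_t)$ is Gaussian. Up to an exponentially small error in total variation, its law is the centered Gaussian $\nu_t$ with covariance
$$
\begin{pmatrix}t&(A^{-1}e)^{\mathsf T}\\ A^{-1}e&\Sigma\end{pmatrix},
$$
where $\Sigma>0$ is the stationary covariance of $z$. Consequently
$$
H(r,z)=\int H(r+r',z')\,\nu_t(dr',dz')+O(|r|^{-\infty}). \tag{9}
$$
In particular $H(r,z)=\phi(r)+O(|r|^{-\infty})$, where $\phi=H(\cdot,0)$.

*Convergence.* Let $\mathsf g$ be the standard normal density. The law $\nu_{t+1}$ is $\nu_t$ convolved with $\mathsf g$ in the first coordinate. By (9), $\phi-\mathsf g*\phi$ decreases rapidly at $-\infty$. It also does so at $+\infty$, where $\phi$ vanishes. Taking Fourier transforms shows that
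$$
(\mathsf g*\phi)''=\mathsf h*(\phi-\mathsf g*\phi),\qquad 
\hat{\mathsf h}(\omega)=-\frac{\omega^2}{e^{\omega^2/2}-1}.
$$
Since $\mathsf h$ is a Schwartz function, this second derivative decreases rapidly. Since $\phi$ grows sublinearly, $\mathsf g*\phi$ approaches a constant rapidly at $-\infty$, and so does $\phi$. ∎

Write $\langle G\rangle=\Lambda(G,0)$ for the limiting average at exit. The filter determines the constants
$$
\beta=\langle\zeta\rangle,\qquad v=\langle(\zeta-\beta)^2\rangle,\qquad \delta=a_1-v. \tag{10}
$$

#### 2. Removing the drift from the layer

Repeat the construction of $(x,z)$ with $\bar y=(y-\theta)/\sigma(s)$ in place of $y$. By Leibniz's rule the new variables $(\bar x,\bar z)$ satisfy (3) with unit noise intensity. Their drift $\bar g$ is $g/\sigma$ plus a linear combination of $y-\theta$ and the $kz_j$, with coefficients smooth in $s$ and polynomial in $k^2$. At threshold, $z=\sigma\bar z+O(k^2)$.

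In the layer coordinates $Y=\bar y/k$ and $\bar z$, with $r=Y+\zeta(\bar z)$,
$$
k^2\mathcal A=\mathcal M+k\bar g\,\partial_e+k^2\partial_s,\qquad 
\bar g=\lambda(s)+O(k),\qquad \lambda=\frac{f(\theta,s)}{\sigma(s)} .
$$
Here $\mathcal M=\bar z_1\partial_Y-A\bar z\cdot\nabla+\frac12\partial_e^2$ is the generator of (8). Define
$$
\Psi=k\lambda r+ka_d\int_0^{\bar z_d}(\bar g-\lambda)\,d\bar z_d,\qquad 
V=\mathcal M\Psi+\tfrac12k^2\bar g^2+k^2\partial_s\Psi ,
$$
integrating at fixed $Y,\bar z_1,\dots,\bar z_{d-1}$. Then $\partial_e\Psi=k\bar g$.

Stop the process at threshold, at time $S$, or on leaving $\mathcal G$. By Itô's formula, the Girsanov density of its true law with respect to (8) is
$$
\exp\Big(\Psi_t-\Psi_0-\int_0^tV\,dt'\Big). \tag{11}
$$
The drift has thus become a potential. Because $\mathcal Mr=0$, its expansion $V=\sum_{j\ge2}k^jV_j$ starts at second order. Each $V_j$ is a polynomial in $(Y,\bar z)$.

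Let $G(\bar z,s)$ be a formal series whose coefficients are polynomial in $\bar z$ and smooth in $s$. For $j=0,1,\dots$, apply Lemma 1 with $s$ as a parameter. The exit datum is the coefficient of $k^j$ in $e^\Psi G$, and the source is
$$
F_j=\partial_s\Theta_{j-2}-\sum_{i=2}^jV_i\Theta_{j-i},\qquad \Theta_{-2}=\Theta_{-1}=0. \tag{12}
$$
Call the resulting constant $\Lambda_j(s)$ and the decaying part $\Theta_j$. By induction, $\Theta_j$ is a finite sum of fixed decaying functions times smooth functions of $s$. So the recursion is well defined, and it takes no spatial derivative of $\Theta_j$.

Set $\mathcal BG=\sum k^j\Lambda_j$ and $\Theta=\sum k^j\Theta_j$. The exit value of $\Theta$ is $e^\Psi G-\mathcal BG$. The map $\mathcal B$ is linear and, at each order, a differential operator in $s$. It begins with
$$
\mathcal BG=\langle(1+k\lambda\zeta)G\rangle+k^2\mathcal B_2G+\cdots . \tag{13}
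$$

#### 3. One interval

Write $\mathcal Pu|_\theta$ for the Taylor series in $k$ of $\mathcal Pu$ at $x=\theta+k\zeta(z)$, expressed in $\bar z$. Let $G(z,s)$ be polynomial in $(z,k)$, smooth in $s$, and zero for $s\ge S$. Consider
$$
\mathcal Lu=0\quad(x<\theta),\qquad \mathcal B\big(G-\mathcal Pu|_\theta\big)=0,\qquad u=0\quad(s\ge S). \tag{14}
$$
At each order this prescribes $\mathcal L_0u^{(j)}$ and $u^{(j)}(\theta,s)$ in terms of the data and lower orders. By (W1) there is a unique formal solution $u=\sum k^ju^{(j)}$ with tame coefficients.

**Lemma 2.** *Start (1) at $s_0\in[0,S]$ with $y\in\{y_0,R\}$ and $|w|\le\ell$, and let $T$ be the next spike time. For every $N$,*
$$
E\,G(z_T,T)=[\mathcal Pu]_N(x,z,s_0)+O(k^N\ell^C).
$$
*For bounded degree of $G$, the implied constant is bounded by a multiple of the $C^M$ norm of its coefficients, for some $M=M(N)$.*

*Proof.* Extend the $u^{(j)}$ smoothly across $\theta$. Let $\Theta$ be the layer series for $G-\mathcal Pu|_\theta$, and put
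$$
\mathcal U=[\mathcal Pu]_N+e^{-\Psi}[\Theta]_N . \tag{15}
$$
Stop the process as in (11). By (5), the first summand has drift $O(k^{N-2}\ell^C)$. The extension does no harm, since $x-\theta\le Ck\ell$ and the equations hold to infinite order at $\theta$.

Under (8), the Markov property makes $\Theta_j+\int F_j\,dt$ a martingale for frozen $s$. Now let $s$ run and multiply by $\exp(-\int V\,dt)$. These operations involve only factors of finite variation. By (12), all drift terms of order below $k^N$ cancel. After the change of measure (11), the drift of $e^{-\Psi}[\Theta]_N$ in slow time is therefore bounded by $k^{N-2}e^{-\Psi}$ times a decaying function.

On $\mathcal G$ we have $|\Psi|\le C(1+k|r|)\le C\ell$. A decaying function is $O(\ell^C)$ there, and it is $O(k^\infty)$ where $k|r|\ge1$. Its product with $e^{-\Psi}$ is thus $O(\ell^C)$. Hence $\mathcal U$ is $O(\ell^C)$ and has drift $O(k^{N-2}\ell^C)$.

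By (14), $\mathcal U=G+O(k^N\ell^C)$ at the spike, and $\mathcal U=0$ at time $S$. At the start the layer term is $O(k^\infty)$. Take expectations and replace $N$ by $N+2$. All estimates are linear in $G$ and use finitely many derivatives. ∎

Appendix A removes the smoothness requirement on the test function:

**Lemma 3.** *Under the starting conditions of Lemma 2, for every polynomial $G$ and every $N$,*
$$
E[G(w_T);\,T\in ds]=\sum_{j<N}k^j\,\big(K_j(s_0,s)G\big)(w)\,ds+O(k^N\ell^C)
$$
*in total variation on $[s_0,S]$. The polynomial $K_jG$ is linear in $G$, and its degree is bounded independently of $G$. Its coefficients are bounded continuous functions of $(s_0,s)$.*

#### 4. The whole spike train

Let $\mathcal Pu|_R$ be the series for $\mathcal Pu$ just after a reset, expressed through (2) in terms of $\bar z$ just before it. Define
$$
\mathcal B^\theta u=\mathcal B(\mathcal Pu|_\theta),\qquad \mathcal B^Ru=\mathcal B(\mathcal Pu|_R).
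$$
These are series of differential operators in $(x,s)$, evaluated at $\theta$ and $R$, with leading term $1$. Let $\mathcal Iu$ be the series for the mean of $\mathcal Pu$ over the initial state.

For a smooth function $\Phi(s_1,\dots,s_m)$ with compact support in $(-\infty,S)^m$, write $\mathbf s=(s_1,\dots,s_i)$ and solve backwards from $u_m=\Phi$:
$$
\mathcal Lu_i=0,\qquad 
\mathcal B^\theta\big[u_i(x,s;\mathbf s)\big]=\mathcal B^R\big[u_{i+1}(x,s;\mathbf s,s)\big],\qquad u_i=0\ \ (s\ge S). \tag{16}
$$
These are the dynamic boundary conditions. Each order of (16) is a one-dimensional white-noise Dirichlet problem.

**Theorem 1.** *Under the assumptions of Section II A, let $P^k$ be the law of the spike train of (1) up to time $S$. There are signed measures $P_j$ such that, for every $N$,*
$$
\Big\|P^k-\sum_{j<N}k^jP_j\Big\|\le C_Nk^N .
$$
*They are determined by $\sum_jk^jP_j(1)=1$ and $\sum_jk^jP_j\big(\Phi(T_1,\dots,T_m)\big)=\mathcal Iu_0$, with $u_0$ from (16).*

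*Proof.* Put $\hat K=\sum_{j<N}k^jK_j$, using the start $y_0$ for the first interval and $R$ afterwards. By Lemma 3 this is a bounded kernel acting on a fixed finite-dimensional space of polynomials. For measurable $|\Phi|\le(1+\#)^p$, define polynomials $U(\mathbf s)$ by
$$
U(\mathbf s)=\Phi(\mathbf s)+\int_{s_i}^S\hat K(s_i,s)\big[U(\mathbf s,s)-\Phi(\mathbf s)\big]\,ds,\qquad s_0=0. \tag{17}
$$
An $n$-fold iterated integral is bounded by $(CS)^n/n!$ times a polynomial in $i+n$. The iteration therefore converges uniformly for complex $|k|\le1$. Thus $U$ is analytic in $k$ and bounded by $C(1+i)^p$.

Let $M_i=U(T_1,\dots,T_i)(w_{T_i})$ if $T_i\le S$. Otherwise let $M_i$ be the value of $\Phi$ on the train. By Lemma 3 and the strong Markov property,
$$
E[M_{i+1}-M_i\mid\mathcal F_{T_i}]=O\big(k^N\ell^C(1+i)^p\big)
$$
on $\{T_i\le S,\ |w_{T_i}|\le\ell\}$. Summing over $i$ and using the moments of $k\#$ gives $P^k(\Phi)=EM_0+O(k^{N-p-2})$, uniformly in $\Phi$.

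The covariance of $w(0)$ has an expansion in $k^2$, because $\sigma$ is smooth. So $EM_0$ has a uniform expansion in $k$. Its coefficients of order below $N$ are signed measures and do not depend on $N$. Since $N$ is arbitrary, the estimate follows.

For smooth $\Phi$, apply Lemma 2 to the intervals $m,m-1,\dots,1$ in turn, with the earlier spike times as parameters. This produces (16) and the series $\mathcal Iu_0$. Asymptotic coefficients are unique. ∎

### D. Shifted reset and threshold

We now evaluate (16) through second order. Put $f_\Delta=f(R,s)-f(\theta,s)$. By (2), up to $O(k^3)$ a reset moves $x$ from $\theta+k\sigma\zeta(\bar z)$ to $R+k\sigma\zeta(\bar z)+k^2a_1f_\Delta$. Define
$$
W(b)=u_i(\theta+b,s;\mathbf s)-u_{i+1}(R+b+k^2a_1f_\Delta,s;\mathbf s,s).
$$
By (6), the boundary condition reads $\mathcal B[W(k\sigma\zeta)]=O(k^3)$.

Order zero gives $W(k\sigma\zeta)=O(k)$, so the term $\mathcal B_2$ in (13) does not contribute. Order one gives $W(k\sigma\beta)=O(k^2)$. Expanding about $k\sigma\beta$ and using $\langle\zeta(\zeta-\beta)\rangle=v$, we obtain
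$$
W+k^2v\big(f(\theta,s)W'+\tfrac12\sigma^2W''\big)=O(k^3)\qquad\text{at }b=k\sigma\beta . \tag{18}
$$
By the interior equation, the bracket turns $u_i$ into $-\partial_su_i$ and $u_{i+1}$ into $-\partial_su_{i+1}-f_\Delta\partial_xu_{i+1}$, up to $O(k)$. Here $\partial_s$ acts at fixed spike times. With $\tilde u_i(x,s)=u_i(x,s-k^2a_1)$, equation (18) becomes
$$
\tilde u_i(\theta+k\beta\sigma,\ s+k^2\delta;\ \mathbf s)
=\tilde u_{i+1}(R+k\beta\sigma+k^2\delta f_\Delta,\ s+k^2\delta;\ \mathbf s,s)+O(k^3). \tag{19}
$$

The same time shift removes $a_1f_s$ from (6) and delays $\sigma$ by $k^2a_1$. Initially $x=y_0+k\zeta(w)+k^2a_1f+O(k^3)$. Using (7) and the interior equation,
$$
\begin{aligned}
\mathcal Iu_0&=\Big[\tilde u_0+k^2\big(a_1\partial_s+a_1f\partial_x+\tfrac12c_0\sigma^2\partial_x^2\big)\tilde u_0\Big](y_0,0)+O(k^3)\\
&=\tilde u_0\big(y_0+k^2\rho f(y_0,0),\ k^2\rho\big)+O(k^3).
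\end{aligned}
$$

These relations describe the following *equivalent white-noise neuron*:
$$
\boxed{\begin{aligned}
d\tilde y&=\big[f-\tfrac12k^2\rho\,\sigma^2f_{yy}\big](\tilde y,s)\,ds+\sigma(s-k^2a_1)\,dB,\\
\tilde\theta(s)&=\theta+k\beta\sigma(s),\\
\tilde R(s)&=R+k\beta\sigma(s)+k^2\delta\,\big[f(R,s)-f(\theta,s)\big].
\end{aligned}} \tag{20}
$$
It starts at time $k^2\rho$ from $y_0+k^2\rho f(y_0,0)$. A threshold crossing at time $s$ is recorded as a spike at $s-k^2\delta$.

**Theorem 2.** *Under the assumptions of Section II A, the law $\tilde P^k$ of this spike train satisfies*
$$
\|P^k-\tilde P^k\|\le Ck^3 .
$$

*Proof.* We have shown that the truncated $\tilde u_i$ satisfy the backward equation and reset condition of (20) up to $O(k^3)$. Itô's formula gives $\tilde P^k(\Phi)=[\mathcal Iu_0]_3+O(k^3)$ for the smooth $\Phi$ in (16).

By (W2) and the series (17), now with the scalar passage density of (20), the map $k\mapsto\tilde P^k$ is smooth in the norm $\|\cdot\|$. Its first three Taylor coefficients must therefore be $P_0,P_1,P_2$. Theorem 1 concludes the proof. ∎

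With a leak, the comparison extends to long-time averages (Appendix C).

**Corollary.** *Suppose also that $f$ and $\sigma$ have a common period in $s$, and that $f(y,s)\ge c|y|-C$ for $y\le\theta$, with $c>0$. For every smooth $\varphi$ of that period, the spike times $\tilde T_i$ of (20) satisfy*
$$
\limsup_{S\to\infty}\frac1S\Big|E\sum_{T_i\le S}\varphi(T_i)-E\sum_{\tilde T_i\le S}\varphi(\tilde T_i)\Big|\le Ck^3 .
$$

### E. Serial correlations at third order

Let $f$ be independent of time and $\sigma=1$. Then (20) has independent intervals. We show that the intervals $I_1=T_1$ and $I_2=T_2-T_1$ of (1) are coupled at the next order.

Let $\Theta_\zeta=E_{r,z}\,\zeta(z_T)-\beta$ for the process (8), and define
$$
\gamma=-\Lambda(0,\Theta_\zeta). \tag{21}
$$
Take a smooth nonincreasing $\psi$, equal to one near zero and zero beyond $S/2$. Let $\Xi(x)$ be the white-noise expectation of $\psi$ at the passage time from $x$. By the comparison principle $\Xi'\ge0$. The strong maximum principle for the differentiated backward equation then gives $\Xi'(R)>0$.

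By Lemma 2, $E[\psi(I_2)\mid\mathcal F_{T_1}]$ is given to any order by a series in the exit state,
$$
G_\psi(z)=\text{const}+k\,\Xi'(R)\,\zeta+O(k^2).
$$
Let $c_k=\mathcal BG_\psi/\mathcal B1$ and $G=G_\psi-c_k$. Then $\mathcal BG=0$ and $G=k\,\Xi'(R)(\zeta-\beta)+O(k^2)$.

Now take $\varphi$ smooth with compact support in $(0,S/2)$. Through third order, the recursion (12) for $\varphi G$ is $\varphi$ times the recursion for $G$, except for one additional term $\varphi'\,\Xi'(R)\Theta_\zeta$ in $F_3$. Hence
$$
\mathcal B(\varphi G)=-\gamma k^3\,\Xi'(R)\,\varphi'+O(k^4).
$$
Truncating the series and applying Lemma 2 gives
$$
E\big[\varphi(I_1)\big(\psi(I_2)-c_k\big)\big]=-\gamma k^3\,\Xi'(R)\int\varphi'p_0\,ds+O(k^4), \tag{22}
$$
where $p_0$ is the white-noise density of $I_1$. Appendix B proves that $\gamma>0$ for $a(p)=1+p$.

**Theorem 3.** *Let $a(p)=1+p$, $\sigma=1$, and let $f$ be independent of time. For each $S>0$ there is $c>0$ such that, for all small $k$,*
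$$
\|P^k-P'\|\ge ck^3
$$
*for the law $P'$ of every spike train whose first two intervals are independent.*

*Proof.* Consider
$$
E[\varphi_1(I_1)\psi(I_2)]\,E\varphi_2(I_1)-E[\varphi_2(I_1)\psi(I_2)]\,E\varphi_1(I_1).
$$
This expression vanishes under $P'$ and is Lipschitz in total variation. By (22), under $P^k$ it equals
$$
\gamma k^3\,\Xi'(R)\Big(\int\varphi_1p_0'\int\varphi_2p_0-\int\varphi_2p_0'\int\varphi_1p_0\Big)+O(k^4).
$$
The density $p_0$ is positive and tends to zero at the origin, so it is not an exponential function. Thus $p_0$ and $p_0'$ are linearly independent on $(0,S/2)$, and suitable $\varphi_1,\varphi_2$ make the bracket nonzero. ∎

## III. Example: LIF neuron model

For the leaky integrate-and-fire (LIF) neuron, $f=-y+\mu(s)$, the drift correction in (20) vanishes.

### A. Stationary firing rate

Take $\mu=0$ and $\sigma=1$. The Corollary and Siegert's formula [16] give the long-time rate as $\tilde\nu+O(k^3)$, where
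$$
\tilde\nu^{-1}=\sqrt\pi\int_{R+k\beta+k^2\delta(\theta-R)}^{\theta+k\beta}e^{y^2}\big(1+\operatorname{erf}y\big)\,dy . \tag{23}
$$
At second order only the reset receives a further displacement.

For the exponential filter, $\rho=\frac12$, and $\beta$ is the classical Milne length. Its published value is $|\zeta_{\rm R}(\frac12)|/\sqrt2\approx1.03$ [3,5], with $\zeta_{\rm R}$ the Riemann zeta function. This is $\alpha/2$ in [1]. A rough numerical summation of the half-range series gives $v\approx0.23$, hence $\delta\approx0.77$. None of these numerical values is used in the proofs.

### B. Transfer function

Let $\mu=\epsilon e^{i\omega s}$ and $\sigma^2=1+He^{i\omega s}$, with real parts understood. Denote by $n_\mu$ and $n_\sigma$ the white-noise transfer functions per unit modulation of mean and variance [17,18], evaluated at the boundaries in (23).

Subtracting $k\beta(\sigma-1)$ from $\tilde y$ holds both boundaries fixed. To linear order it adds the input $-\frac12k\beta H(1+i\omega)e^{i\omega s}$. The linear response of the equivalent neuron is therefore
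$$
n(\omega)=e^{i\omega k^2\delta}\Big\{\epsilon\,n_\mu+H\Big[e^{-i\omega k^2a_1}n_\sigma-\tfrac12k\beta(1+i\omega)\,n_\mu\Big]\Big\}. \tag{24}
$$
For fixed frequency and amplitudes with $|H|<1$, the Corollary shows that each harmonic of the true rate agrees with that of the equivalent neuron up to $O(k^3)$.

The last term of (24) is already of first order. It arises because the displacement of the boundaries follows $\sigma(s)$. A constant displacement, as used for the variance response in [2], does not produce it.

## IV. Discussion

The two descriptions compared in [1] have different ranges of validity. Dynamic boundary conditions describe the spike train at every order. An ordinary white-noise neuron describes it through second order, where the filter enters only through the four numbers $a_1,\rho,\beta,\delta$. For the noise of [1] and time-independent drift, successive intervals become dependent at third order. No adjustment of a renewal model can reproduce this.

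The theorems concern a fixed smooth input as $k\to0$, so they do not cover frequencies of order $k^{-2}$. The total variation constants depend on the time window, and convergence of the series is not claimed. The all-pole assumption makes the drift in (3) a function of finitely many derivatives of $y$. Filters with zeros, and sums of sources with different filters, are not treated.

## Appendix A: Total variation for one interval

Let $m_k(\varphi)=E[G(w_T)\chi(T)\varphi(T)]$, where $\chi$ is a smooth cutoff equal to one on $[0,S]$. We enlarge the time window to contain its support. Write $\Delta_\tau\varphi(s)=\varphi(s-\tau)-\varphi(s)$.

We first show that for every $\varepsilon\in(0,1)$ and $N$, and all sufficiently large $q$,
$$
|m_k(\Delta_\tau^q\varphi)|\le Ck^N\sup|\varphi|,\qquad 0\le\tau\le k^\varepsilon . \tag{A1}
$$
The argument adapts the familiar semigroup identity $(P_\tau-1)^qP_{qh}=((P_\tau-1)P_h)^q$.

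*Reduction.* At threshold, $G\chi$ is a sum of polynomials $G_0(\bar z)$ times smooth functions of time. In the discrete Leibniz rule for $2q$ differences, either $q$ of them fall on the smooth factor and give $O(\tau^q)$, or at least $q$ remain. It therefore suffices to prove
$$
|E[G_0(\bar z_T)\,\Delta_\tau^q\varphi(T)]|\le C\ell^Ck^{\varepsilon q/4} \tag{A2}
$$
for $|\varphi|\le1$ supported in a fixed bounded interval.

Work with $(\bar x,\bar z)$, in which only the drift $\bar g$ depends on time. Set $\bar g$ and $G_0$ to zero outside $\{|\bar x|+|\bar z|\le K'\ell\}$, at a cost $O(k^\infty)$.

*Inserting time.* Put $h=k^{\varepsilon/2}$. Let $\Pi(s,h')$ be the transition operator without threshold, from time $s$ over a duration $h'$, restricted to starting points in this set. Let
$$
\Omega_s=E_{\bar x,\bar z,s}\big[G_0(\bar z_T)\,\varphi(T-s+s_0+qh)\big]
$$
below threshold, and $\Omega_s=0$ elsewhere. Two estimates hold in the supremum norm and its operator norm.

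(i) Each $s$-derivative of $\Pi(s,h')$ and $\Omega_s$ is $O(\ell^C)$. Indeed, in time measured from the start, $s$ enters only through the Girsanov density. Its derivatives are the density times polynomials in ordinary and stochastic integrals of derivatives of $\bar g$. These have moments $O(\ell^C)$ under the law with drift.

(ii) $\|\Pi(s,h+\tau)-\Pi(s,h)\|\le C\ell\sqrt h$. Removing the drift costs $C\ell\sqrt h$ by Pinsker's inequality. The remaining Gaussian laws are exponentially close to those in (9), which differ by at most $C\tau/h\le Ch$.

With probability $1-O(k^\infty)$ there is no spike before $s_0+q(h+\tau)$. For $\iota\in\{0,1\}^q$, put $t_j=s_0+jh+\tau(\iota_1+\dots+\iota_j)$. The Markov property gives
$$
E\big[G_0\,\varphi(T-\tau|\iota|)\big]=\Pi(t_0,h+\tau\iota_1)\cdots\Pi(t_{q-1},h+\tau\iota_q)\,\Omega_{t_q}+O(k^\infty).
$$
The expectation in (A2) is the alternating sum of these expressions over $\iota$.

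Using (i), expand each factor in the displacement $\tau(\iota_1+\dots+\iota_j)$ of its starting time, with total remainder $O(\tau^q\ell^C)$. A monomial of degree $n$ carries $\tau^n$, involves at most $n$ indices, and has at most $n$ differentiated factors. At least $q-2n$ indices therefore occur only in the duration of an undifferentiated factor. By (ii), summing over each of them gains $C\ell\sqrt h$. As $\tau\le h$, every term is $O(\ell^Ch^{q/2})$. This proves (A2), and hence (A1).

*Proof of Lemma 3.* Lemma 2 provides compactly supported distributions $p_j$ with
$$
m_k(\varphi)=\sum_{j<N}k^jp_j(\varphi)+O\big(k^N\ell^C\|\varphi\|_{C^M}\big). \tag{A3}
$$
They are polynomial in the initial $w$, with degrees fixed by $\mathcal P$ and (2), and they depend continuously on $s_0$.

Take bounded $w$ and large $|\omega|$, and set $\kappa=(\pi/|\omega|)^{1/\varepsilon}$. For $k\in[\kappa,2\kappa]$, estimate (A1) with $\tau=\pi/|\omega|$ gives $\hat m_k(\omega)=O(\kappa^N)$. By (A3), the polynomial $\sum_{j<N}k^j\hat p_j(\omega)$ is $O(\kappa^{N-1/2}|\omega|^M)$ on that interval. Its coefficients thus satisfy
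$$
|\hat p_j(\omega)|\le C|\omega|^{M-1/(2\varepsilon)} .
$$
Since $\varepsilon$ is arbitrary, $p_j$ is smooth, uniformly in $s_0$. Interpolation from finitely many values of $w$ gives the same for its polynomial coefficients. These define $K_jG$.

Now let $\varphi$ be measurable with $|\varphi|\le1$. Average $(-1)^q\Delta_\tau^q\varphi$ over $\tau=k^\varepsilon\tau'$, using a smooth probability density for $\tau'$ with compact support in $(0,1)$. The result is $\varphi-\varphi^\sharp$, where $\varphi^\sharp$ is a combination of mollifications and $\|\varphi^\sharp\|_{C^M}\le Ck^{-\varepsilon M}$.

On $\varphi-\varphi^\sharp$, both $m_k$ and the smooth $p_j$ are $O(k^N\ell^C)$ for large $q$. On $\varphi^\sharp$ use (A3). Choosing $\varepsilon M\le1$ loses at most one power of $k$, which is recovered by starting with $N+1$. ∎

## Appendix B: Positivity of $\gamma$

For $a(p)=1+p$ we have $\zeta=z$ and $\mathcal M=z\partial_Y+L$, with $L=\frac12\partial_z^2-z\partial_z$. In this appendix write
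$$
[F](Y)=\pi^{-1/2}\int F(Y,z)\,e^{-z^2}dz,\qquad \Theta=\Theta_\zeta,\qquad \check\Theta(Y,z)=\Theta(Y,-z),
$$
and let $\Gamma=E\int_0^T\Theta\,dt$.

Then $\mathcal M\Theta=0$ and $\mathcal M\Gamma=-\Theta$, and $\Gamma+\gamma$ is decaying. Both functions are smooth for $Y<0$ by hypoellipticity [19]. Their polynomial bounds and the local energy estimate justify the integrations by parts below. For $z>0$ and $Y\uparrow0$ we have $T\to0$. The $L^{3/2}$ bound in Lemma 1 then gives $\Theta\to z-\beta$ and $\Gamma\to0$.

*An adjoint solution.* The function $E_{r,z}z_T-r$ is nonnegative. To see this, stop the corresponding martingale at $T$ or when $r$ reaches a large negative level. It vanishes in the first case, and is positive in the second because $z_T\ge0$. Reflecting $z$, we obtain
$$
P=2(\beta-Y+z+\check\Theta)\ge0,\qquad z\partial_YP=LP,
$$
with $P\to0$ as $Y\uparrow0$ for $z<0$.

The moments $m_j=[z^j\Theta]$ vanish rapidly at $-\infty$ and obey $m_{j+1}'=jm_j-\binom j2m_{j-2}$. Therefore
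$$
m_1=m_2=0,\qquad m_3'=-m_0,\qquad m_4'=3m_3 .
$$
Next, $[z\Gamma P]'=-[\Theta P]$. The quantity $[z\Gamma P]$ tends to $-\gamma$ at $-\infty$ and to zero at the boundary. Integrating,
$$
\gamma=2\beta m_3(0)+\tfrac23m_4(0)-2\int_{-\infty}^0[\Theta\check\Theta]\,dY. \tag{B1}
$$

At the boundary, $[z^2P]=\beta$, $[z^3P]=\frac32-2m_3$ and $[z^4P]=\frac32\beta+2m_4$. The inequality $[z^2(z-\frac32\beta)^2P]\ge0$ thus gives
$$
2\beta m_3(0)+\tfrac23m_4(0)\ge\beta-\tfrac34\beta^3. \tag{B2}
$$

*The quadratic term.* Let $c_j(Y)$ be the coefficients of $\Theta$ in orthonormal Hermite polynomials. From $m_1=m_2=0$ we get $c_1=0$ and $c_0^2=2c_2^2$. Hence
$$
[\Theta\check\Theta]=\sum_j(-1)^jc_j^2\le\tfrac32\sum_jjc_j^2=\tfrac34[z\Theta^2]' .
$$
With $\mathcal D=\lim_{Y\uparrow0}[z\Theta^2]\ge0$, equations (B1) and (B2) yield
$$
\gamma\ge\beta-\tfrac34\beta^3-\tfrac32\mathcal D. \tag{B3}
$$

*A bound on $\mathcal D$.* Give $z>0$ the density $2ze^{-z^2}$, which has mean $b=\sqrt\pi/2$ and variance $1-b^2$. Write $\beta=(1-u)b+u/b$.

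Under this law, $m_1=0$ says that $\Theta$ and $\check\Theta$ have equal means. Likewise $m_2=0$ says that $z\Theta$ and $z\check\Theta$ have opposite means. As $Y\uparrow0$, it follows that
$$
\operatorname{Var}\Theta\to1-b^2,\qquad \operatorname{Cov}(z,\check\Theta)\to(2u-1)(1-b^2).
$$
The Cauchy–Schwarz inequality now gives
$$
0\le\mathcal D=\lim_{Y\uparrow0}\frac{\operatorname{Var}\Theta-\operatorname{Var}\check\Theta}{2\sqrt\pi}\le\frac{1-b^2}{b}\,u(1-u).
$$
So $0\le u\le1$ and $\frac32\mathcal D\le0.364\,u(1-u)$.

The concave function $\beta-\frac34\beta^3$ exceeds $0.364$ at $b$ and $0.05$ at $1/b$. By (B3),
$$
\gamma\ge0.364\,(1-u)^2+0.05\,u>0.04 .\qquad∎
$$

## Appendix C: Long-time averages

We seek a periodic tame series $u$ and a series of constants $\bar\varphi$ with
$$
\mathcal Lu=\bar\varphi,\qquad \mathcal B\big(\mathcal Pu|_R+\varphi-\mathcal Pu|_\theta\big)=0 .
$$
Each order has the form $\mathcal L_0u^{(j)}=F+\bar\varphi_j$, with $u^{(j)}(\theta,s)-u^{(j)}(R,s)$ prescribed.

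Under the leak condition, white-noise passage times have exponential tails. We may therefore write $u^{(j)}=E[b(T)-\int_s^T(F+\bar\varphi_j)\,ds']$ with an unknown periodic function $b$. The boundary condition becomes a Poisson equation for $b$, for the Markov chain of spike phases. That chain has a positive continuous kernel on the circle. The equation is thus solvable for exactly one value of $\bar\varphi_j$. Interior regularity at $R$ makes $b$ smooth, and Schauder estimates make $u^{(j)}$ tame.

Comparison with a linear equation of leak rate $c$ shows that the a priori bounds of Section II B hold uniformly over all unit time windows. Form $\mathcal U$ as in (15), with $G=\mathcal Pu|_R+\varphi$, and set it to zero outside $\mathcal G$. By the proof of Lemma 2, its drift is $[\bar\varphi]_N+O(k^{N-2}\ell^C)$ and its jump at a spike is $-\varphi(T_i)+O(k^N\ell^C)$. Each unit window therefore gives
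$$
E\Big[\mathcal U_{\rm end}-\mathcal U_{\rm start}+\sum\varphi(T_i)\Big]=[\bar\varphi]_N+O(k^{N-3}).
$$
Take $N=6$ and sum over windows. Since $\mathcal U$ is bounded, every limit point of the average for (1) is $[\bar\varphi]_3+O(k^3)$.

The calculation of Section II D applies unchanged, because the constant $\bar\varphi$ cancels between threshold and reset in (18). So the truncated $u(x,s-k^2a_1)$ solves the corresponding equations for (20) up to $O(k^3)$. Itô's formula gives the same average for (20), up to $O(k^3)$. ∎
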